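# The Price of Convexity for Precision at the Top

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranked list has perfect Precision@k (prec@k) as soon as $k$ relevant items outscore every irrelevant one. Kar, Narasimhan and Jain (2015) turned this observation into the *weak $(k,\gamma)$-margin* condition and gave a non-convex surrogate that is consistent under it. Their convex surrogates and perceptron algorithms need stronger conditions. This leaves open whether convex methods can reach the weak margin, and at what cost.

We determine this cost. Let lists have $b$ items and put $q=b-k+1$. A polynomial kernel gives a consistent convex surrogate, and a perceptron with at most $k\,q^{O(1/\gamma)}$ mistakes. Our main theorem shows that this exponent is essentially optimal. For every $\epsilon>0$, small $\gamma$, and $q$ at least polynomial in $1/\gamma$, **every** consistent convex surrogate needs $q^{(1/\gamma)^{1-\epsilon}}$ parameters, and the product of its radius and Lipschitz constant is just as large. The bound is unconditional and allows arbitrary list-wise features, losses and decoding rules. The same proof settles the margin exponent of kernel methods for nearest-prototype classifiers. It is $1$, whereas for intersections of halfspaces it is at most $1/2$.

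## 1 Introduction

A search engine or a multi-label classifier receives a list of candidates and must return $k$ relevant ones. It need not recognize every relevant item. Most of them may be mixed in with the irrelevant items, provided that $k$ stand out. The weak margin condition of Kar et al. (2015) asks for exactly this: some linear model puts $k$ relevant items of each list a distance $\gamma$ above all the irrelevant items of that list.

Their work builds a hierarchy of three upper bounding surrogates. The tightest, the *ramp* surrogate, vanishes under the weak margin but is not convex. The next, the *avg* surrogate, is convex, but it needs averages of relevant items to be separated from the irrelevant ones. It is natural to hope that a better relaxation, perhaps in a moderately larger feature space, has both properties.

There is a specific reason for hope. If a single score threshold works for all lists, the problem is one-sided classification, where Chebyshev polynomials reduce the exponent of the cost to about $1/\sqrt\gamma$. In ranking, however, the threshold may change from one list to the next. We show that this destroys the square-root saving for every convex surrogate.

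### 1.1 Our Contributions

**A surrogate and a perceptron for the weak margin**: a polynomial kernel of degree $O(\gamma^{-1}\log q)$ converts the weak margin into the condition required by the avg surrogate. This simple step gives a finite mistake bound under the weak margin, and a mistake bound in terms of the ramp surrogate on arbitrary streams.

**A nearly matching lower bound for all convex surrogates**: our main result, Theorem 6, bounds both the dimension and the scale of any consistent convex surrogate from below by $q^{(1/\gamma)^{1-\epsilon}}$. It already applies when the list length and the input dimension are polynomial in $1/\gamma$.

**Kernels for nearest-prototype classifiers**: the main result follows from Theorem 8, a bound on the sign-rank and margin complexity of comparing two maxima of linear functions. Its proof builds a counter out of such maxima. Any linear representation must grow by a fixed power of $q$ at each step of the counter. A carrying rule lets the counter run for nearly $1/\gamma$ steps with only polynomially many items.

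**Paper Organization**: Section 2 gives the definitions. Section 3 contains the upper bounds and treats surrogates that act on item scores. Section 4 presents the general lower bound. All proofs are in the appendices.

### 1.2 Related Work

Intersections of $q$ halfspaces with margin $\gamma$ admit kernel representations of cost $q^{\tilde O(1/\sqrt\gamma)}$ (Klivans and Servedio, 2008; Beygelzimer et al., 2019). Kanade and Thaler (2014) use related one-sided approximations for reliable learning. Tiegel (2024) and Patel and Vempala (2026) give hardness results and algorithms for intersections. That class is the special case of our comparison problem in which one maximum has a single term, so it cannot yield a margin exponent above $1/2$. We know of no earlier lower bound with exponent close to $1$ for the general comparison.

Impossibility results for convex ranking losses, such as those of Calauzènes et al. (2012), concern calibration under random labels. Here a perfect ranker exists, and the issue is the size of the parameter space.

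Several of our tools come from earlier work.

- The passage from convex losses to sign-rank by separating sublevel sets is known; see Chornomaz et al. (2025).
- We use the isotropic position theorem of Forster (2002).
- Averaging a linear representation into a smooth function of inner products appears in Daniely et al. (2014). Bun and Juvekar (2026) combine it with Forster's theorem to prove an exponential sign-rank bound for intersections of two halfspaces. Their instances have exponentially small margin.
- Forcing growth through a chain of sign changes goes back to Beigel (1994). Chattopadhyay and Mande (2018) prove sign-rank bounds for related decision lists.

What is new is the counter and its analysis, which obtain nearly $1/\gamma$ growth steps inside the Euclidean unit ball.

## 2 Problem Formulation and Notation

Let $\mathbb B^d$ be the unit ball of $\mathbb R^d$ and let $0<\gamma\le1$. A *batch* is a list $X=(x_1,\dots,x_b)$ of points of $\mathbb B^d$. Its label vector $y\in\{0,1\}^b$ has $n_+\ge k$ positives. The prec@k loss of a set of $k$ positions is the number of negatives in it. Throughout, $q=b-k+1\ge2$.

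**Definition 1** (Weak margin; Kar et al., 2015). A vector $w\in\mathbb B^d$ *realizes the weak $(k,\gamma)$-margin* on $(X,y)$ if there are $k$ positives $i$ such that $\langle w,x_i\rangle\ge\langle w,x_j\rangle+\gamma$ for every negative $j$.

**Definition 2** (Convex surrogate). A *convex surrogate* consists of

- a convex subset $\mathcal W$ of a real Hilbert space;
- an arbitrary rule that selects $k$ positions, given $W\in\mathcal W$ and $X$;
- for each $(X,y)$, a convex function $\ell(\cdot\,;X,y)$ on $\mathcal W$ that is at least the prec@k loss of the selected set.

It is *$\gamma$-consistent* if every $w\in\mathbb B^d$ has a counterpart $W_w\in\mathcal W$ with $\ell(W_w;X,y)\le1/4$ whenever $w$ realizes the weak $(k,\gamma)$-margin on $(X,y)$. Its *dimension* is that of the Hilbert space. It has *scale* $\Lambda$ if, for some $R>0$, the set $\mathcal W$ lies in a ball of radius $R$ and all the losses are $(\Lambda/R)$-Lipschitz.

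The consistency results of Kar et al. have $0$ in place of $1/4$, as does our upper bound. Dimension and scale are the quantities that govern the standard guarantees for cutting plane and gradient methods, respectively.

For a score vector $s\in\mathbb R^b$ and a $k$-set $T$, let $j(T)$ be the number of negatives in $T$. The two surrogates of Kar et al. that we need are
$$\ell^{\rm ramp}(s)=\max_T\Big\{j(T)+\sum_{i\in T}s_i\Big\}-\max_{T:\,j(T)=0}\sum_{i\in T}s_i,$$
$$\ell^{\rm avg}(s)=\max_T\Big\{j(T)+\sum_{i\in T,\;y_i=0}s_i-j(T)\cdot\operatorname{mean}\{s_i: i\notin T,\ y_i=1\}\Big\}.$$
In the second formula, a set with $j(T)=0$ contributes $0$. We use two of their results.

**(K1)** (Claim 6 and Appendix B.) The function $\ell^{\rm avg}$ is convex and upper bounds the prec@k loss of the top $k$ scores. It vanishes if the mean score of every set of $n_+-k+1$ positives exceeds every negative score by at least $1$.

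**(K2)** (Theorem 7.) If all feature vectors have norm at most $R$, then for every linear model $W$ the total prec@k loss of their algorithm Perceptron@k-avg is at most
$$\Big(\|W\|R\sqrt{4k}+\sqrt{\textstyle\sum_t\ell^{\rm avg}(W;X_t,y_t)}\Big)^2.$$

## 3 A Convex Surrogate for the Weak Margin

### 3.1 Lifting the Avg Surrogate

The avg surrogate fails under the weak margin because low scoring positives drag the mean down. A steep transformation of the scores lets one high scoring positive outweigh them all. Set
$$p=\lceil4\gamma^{-1}\ln(2q)\rceil,\qquad\langle\phi(x),\phi(x')\rangle=(2+\langle x,x'\rangle)^p.$$

**Theorem 3.** *The avg surrogate of the scores $\langle W,\phi(x_i)\rangle$, on the ball $\|W\|\le3^{p/2}$, is $\gamma$-consistent with loss zero. Its dimension is $\binom{d+p}{p}$ and it has scale $4k3^p=k\,q^{O(1/\gamma)}$.*

**Corollary 4.** *If some $w\in\mathbb B^d$ realizes the weak $(k,\gamma)$-margin on all batches, then Perceptron@k-avg with this kernel has total loss at most $4k9^p$. With degree $2p$, its total loss on any stream is at most*
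$$8k\,81^p+4k\,9^p\min_{w\in\mathbb B^d}\sum_t\ell^{\rm ramp}(w/\gamma;X_t,y_t).$$

### 3.2 The Case of Score-based Surrogates

Call a surrogate *score-based* if it has the form $L(\langle W,\psi(x_1)\rangle,\dots,\langle W,\psi(x_b)\rangle;y)$. Here $\psi:\mathbb B^d\to\mathbb R^D$ is any feature map, and $L(\cdot\,;y):\mathbb R^b\to\mathbb R$ is a convex upper bound on the prec@k loss of the top $k$ scores. Within this class, the averaging condition of (K1) is unavoidable.

**Claim 5.** *Consider a $\gamma$-consistent score-based surrogate. If $w$ realizes the weak $(k,\gamma)$-margin on a batch, then under $W_w$ the mean score of any $n_+-k+1$ positives strictly exceeds every negative score. Consequently, if $q\ge3$, $\gamma\le1/2$ and $d\ge8\gamma^{-1}\ln q$, then*
$$D\ge(q-1)^{\lfloor1/(2\gamma)\rfloor}-1.$$

This argument uses batches with only three distinct points and depends on the loss seeing only the scores. It says nothing about surrogates that exploit the geometry of the whole list. We turn to these next.

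## 4 A Lower Bound for All Convex Surrogates

**Theorem 6** (Main result). *For every $\epsilon\in(0,1)$ there are $C,\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $q\ge\gamma^{-C}$ and $d\ge2\gamma^{-3}\ln q$. Then, for every $k$, any $\gamma$-consistent convex surrogate has dimension $D$ and scale $\Lambda$ satisfying*
$$\min\{D,\Lambda\}\ \ge\ q^{(1/\gamma)^{1-\epsilon}}.$$

For the smallest allowed $d$, Theorem 3 has dimension $q^{O(\gamma^{-1}\log(1/\gamma))}$. Its scale is $k\,q^{O(1/\gamma)}$ for every $d$. The power $1$ of $1/\gamma$ is therefore optimal for both quantities.

Definition 2 places no restriction on how the loss depends on $X$. The theorem thus covers list-wise kernels and semidefinite relaxations in the moments of $w$. It also covers any number of auxiliary variables private to a batch, since minimizing over them preserves convexity.

The theorem does require the representation to be fixed before training. Whether an algorithm that adapts its features to earlier batches can beat the exponent $1$ remains open.

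### 4.1 Comparing Two Maxima

For $X\in(\mathbb B^d)^q$ define
$$\operatorname{gap}(X,w)=\max_{i\text{ even}}\langle w,x_i\rangle-\max_{i\text{ odd}}\langle w,x_i\rangle.$$
We only need $w$ in the finite set $Q_d$ of vectors $w_\sigma=\frac12(\sigma/\sqrt N,\,1)$, where $N=d-1$ and $\sigma\in\{\pm1\}^N$.

**Definition 7** (Arrangement). A *$\gamma$-arrangement* assigns vectors $u_X,v_w$ in a real Hilbert space to all $X\in(\mathbb B^d)^q$ and $w\in Q_d$, so that
$$\operatorname{gap}(X,w)\cdot\langle u_X,v_w\rangle>0\quad\text{whenever }|\operatorname{gap}(X,w)|\ge\gamma.$$
It has *margin* $\mu\in(0,1]$ if all the vectors have norm at most $1$ and $|\langle u_X,v_w\rangle|\ge\mu$ on these pairs.

**Theorem 8.** *For every $\epsilon\in(0,1)$ there are $C,\gamma_0>0$ such that, if $\gamma\le\gamma_0$, $q\ge\gamma^{-C}$ and $d\ge2\gamma^{-3}\ln q$, the dimension and the inverse margin of every $\gamma$-arrangement are at least $q^{(1/\gamma)^{1-\epsilon}}$.*

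Now read $w$ as an example and $X$ as a list of labeled prototypes, padded to unit length by one extra coordinate. The sign of the gap is the label of the nearest prototype. Theorem 8 then limits every kernel for such classifiers. It is nearly tight, since the kernel of Section 3 attains margin $3^{-p}=q^{-O(1/\gamma)}$ (Appendix A.1).

### 4.2 The Counter

We construct two maxima of affine functions whose order can be reversed many times. Each reversal moves a fresh variable, and the leading affine function must then include that variable with the correct sign. Recording all the signs would take exponentially many functions. So after $B$ moves we *carry*: one new variable, at least as large as the previous $B$ together, takes their place. Only logarithmically many variables are then in use at a time.

Fix integers $B\ge3$ and $K,r\ge1$, and put
$$\rho=B^K,\qquad n=20K\rho,\qquad\Gamma=\sqrt{BK}.$$

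**One step.** Let $Z=\{\pm1\}^{2000r}/\sqrt{2000r}$. By Carathéodory's theorem there is a distribution $\nu$ on $Z$ that agrees with the uniform distribution on all polynomials of degree at most $r$, and whose support $\mathcal C$ satisfies
$$|\mathcal C|\le\sum_{i\le r}\binom{2000r}{i}\le(2000e)^r\le e^{9r}.$$
Let $h(z)=\max_{a\in\mathcal C}\langle a,z\rangle$. Then
$$0\le h(z)\le\|z\|,\qquad h(a)=1\ \text{ for }a\in\mathcal C,\qquad\Pr_{\zeta\sim{\rm Unif}(Z)}[h(\zeta)>1/8]\le e^{-r}.\tag{1}$$
Nonnegativity holds because $\nu$ has mean zero. The last bound follows from Hoeffding's inequality, since $e^{9r}e^{-2000r/128}\le e^{-r}$.

**The tree.** Take a complete $B$-ary tree of depth $K$ and attach one new child to each of its $\rho$ bottom nodes. The new children are the *leaves* and have height $0$. The root has height $K+1$. Each leaf $v$ carries a vector variable $t_v\in\mathbb R^{2000r}$, and each other node carries a scalar $t_v$. Together these form $t\in\mathbb R^m$. Put $h_v(t)=h(t_v)$ at leaves and $h_v(t)=|t_v|$ elsewhere.

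List the nodes in post-order as $v_1,\dots,v_J$, so that each leaf is immediately followed by its parent. For $0\le j\le J$, let $c_j$ be the number of leaves among $v_1,\dots,v_j$. Let the *stack* $S_j$ consist of those nodes among $v_1,\dots,v_j$ that have no parent among them. Define
$$H_j(t)=\sum_{v\in S_j}h_v(t)-2c_j,\qquad\Psi(t)=\max_{c_j\text{ even}}H_j(t)-\max_{c_j\text{ odd}}H_j(t).$$

For $j\ge 1$, the stack consists of $v_j$ and the earlier siblings of $v_j$ and of its ancestors. So it has at most $BK$ nodes, of which at most one is a leaf. Also $J+1\le3\rho$. Hence the two maxima in $\Psi$ together involve at most
$$q_0=3\rho\,2^{BK}e^{9r}$$
affine functions $\langle a,t\rangle-\beta$, each with $\|a\|\le\Gamma$ and $0\le\beta\le n$.

We say that $t\in\mathbb R^m$ has *firm sign* $s\in\{\pm1\}$ if $\|t\|\le n$ and $s\Psi(\theta t)\ge1$ for all $\theta\in[1/2,1]$. The origin has firm sign $+1$, since $\Psi(0)=2$.

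### 4.3 Averaging and Growth

Theorem 8 rests on two lemmas. The first turns an arrangement into a bounded analytic function that follows the sign of $\Psi$.

**Lemma 9** (Averaging). *Suppose $16\Gamma n\le1/\gamma$ and $q_0\le\lfloor q/2\rfloor$, and put $\delta=3q\,e^{-2N\gamma^2}$. Suppose there is a $\gamma$-arrangement with margin $\mu$, or one of dimension $1/\mu\le2^N$. Then there is an entire function $F$ on $\mathbb C^m$, real on $\mathbb R^m$, such that*

1. *$|F(t)|\le1$ whenever $\|\operatorname{Im}t\|\le n/2$;*
2. *$sF(t)\ge-\delta$ whenever $t$ has firm sign $s$;*
3. *$F(0)\ge\mu-2\delta$.*

The second shows that such a function must be tiny at the origin. Each leaf forces $|F|$ to grow, and each carry retains a constant fraction of the growth of $\ln|F|$.

**Lemma 10** (Growth). *There is an absolute constant $\omega\in(0,1)$ with the following property. Let $\alpha\in(0,1)$, $A=1/\cos(\pi\alpha/2)$ and*
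$$E=\frac{\omega r}{2000A^2}\Big(\frac{B^\alpha}{20A}\Big)^K.$$
*If an entire function $F$, real on $\mathbb R^m$, has properties 1 and 2 with $\delta\le e^{-r-E}$, then $F(0)\le e^{-E}$.*

When $\alpha$ is close to $1$ and $B$ is a large constant, $E$ is nearly $r\rho$. We will take $r$ of order $\ln q$ and $\rho$ close to $1/\gamma$.

## A Proofs from Section 3

### A.1 Proof of Theorem 3

Take $W_w=\phi(w)$. All feature vectors have norm at most $3^{p/2}$, and the scores $(2+\langle w,x\rangle)^p$ lie in $[1,3^p]$. Raising $\langle w,x\rangle$ by $\gamma$ multiplies the score by at least $(1+\gamma/3)^p\ge e^{p\gamma/4}\ge2q$.

Suppose $w$ realizes the weak margin. If the batch has no negatives, the loss is zero. Otherwise let $S\ge1$ be the largest negative score. A set of $n_+-k+1\le q$ positives must contain one of the $k$ separated positives. Its mean score is therefore at least $2qS/q\ge S+1$, and the loss vanishes by (K1).

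Each affine function in the definition of $\ell^{\rm avg}$ has gradient of norm at most $2k3^{p/2}$, which bounds the scale. The features are indexed by the monomials of degree at most $p$, which gives the dimension. ∎

For the remark after Theorem 8, the same estimate shows that $\sum_i(-1)^i\langle\phi(x_i),\phi(w)\rangle$ has the sign of the gap, and absolute value at least $q$, whenever $|\operatorname{gap}(X,w)|\ge\gamma$. Normalizing gives margin $3^{-p}$.

### A.2 Proof of Corollary 4

The first bound is (K2) with $W=\phi(w)$.

For the second, let $T$ consist of the top $k-1$ positives and the top negative. This choice shows that if $\ell^{\rm ramp}(w/\gamma)\le1/2$, then $w$ realizes the weak $(k,\gamma/2)$-margin. With degree $2p$, the avg loss of $\phi(w)$ is then zero. On any batch it is at most $k9^p$. Thus $\ell^{\rm avg}(\phi(w))\le2k9^p\,\ell^{\rm ramp}(w/\gamma)$ on every batch. Apply (K2) and $(x+x')^2\le2x^2+2x'^2$. ∎

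### A.3 Proof of Claim 5

A finite convex function on $\mathbb R^b$ is continuous, so $L$ bounds the prec@k loss under every way of breaking ties.

Fix $n_+-k+1$ positives. Permuting these points within the batch preserves the labels and the weak margin, so each permuted score vector has loss at most $1/4$. By convexity, so does the vector in which these scores are all replaced by their mean. If this mean did not exceed the top negative score, at most $k-1$ positives would exceed that score. The loss would then be at least $1$, a contradiction.

Let $f_w(x)=\langle W_w,\psi(x)\rangle$ and suppose $\langle w,x^+-x^-\rangle\ge\gamma$. Consider the batch with $k$ positive copies of $x^+$, with $q-2$ positive copies of an arbitrary point $x^0$, and with one negative $x^-$. The first part gives
$$f_w(x^+)-f_w(x^0)>(q-1)\big(f_w(x^-)-f_w(x^0)\big).\tag{2}$$

Put $l=\lfloor1/(2\gamma)\rfloor$ and $M=(q-1)^l$. Since $\binom M2e^{-d/8}<1$, random sign vectors provide unit vectors $w_1,\dots,w_M$ with pairwise inner products at most $1/2$. Let $g_i$ be $f_{w_i}$ minus its minimum over the finite set $\{(1-a\gamma)w_j:0\le a<l,\ j\le M\}$, where $a$ is an integer.

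For $j\ne i$, apply (2), with $x^0$ the minimizer, along the chain
$$w_i,\ (1-\gamma)w_i,\ \dots,\ (1-(l-1)\gamma)w_i,\ w_j.$$
This gives $g_i(w_i)>Mg_i(w_j)\ge0$. The matrix $(g_i(w_j))$ is strictly diagonally dominant, so its rank is $M$. Its rank is also at most $D+1$. ∎

## B Proof of Theorem 6

We build a $4\gamma$-arrangement for input dimension $d-1$. Assume $\gamma\le1/4$.

Given $X\in(\mathbb B^{d-1})^q$, let $X'$ consist of the $q$ points $(x_i/2,0)$ and $k-1$ copies of $(0,\dots,0,1)$. These copies are always labeled positive. Among the other points, $y^+$ labels exactly the even ones positive, and $y^-$ exactly the odd ones. Every $k$-set contains one of these other points, so
$$\ell(W;X',y^+)+\ell(W;X',y^-)\ge1\quad\text{for all }W\in\mathcal W.\tag{3}$$

For $w\in Q_{d-1}$ let $w'=(w/2,1/2)$. It gives score $1/2$ to the copies and $\langle w,x_i\rangle/4$ to the other points. So if $\pm\operatorname{gap}(X,w)\ge4\gamma$, then $w'$ realizes the weak $(k,\gamma)$-margin on $(X',y^\pm)$. Define the polytopes
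$$P_\pm=\operatorname{conv}\{W_{w'}:w\in Q_{d-1},\ \pm\operatorname{gap}(X,w)\ge4\gamma\}.$$
By convexity and (3), the function $\ell(\cdot\,;X',y^+)$ is at most $1/4$ on $P_+$ and at least $3/4$ on $P_-$. The polytopes are therefore disjoint, and some affine function $\langle a,W\rangle-\beta$ is positive on $P_+$ and negative on $P_-$. If one of them is empty, use a constant function $\pm1$. Then
$$u_X=(a,-\beta)/\sqrt2,\qquad v_w=(W_{w'},1)/\sqrt2$$
is a $4\gamma$-arrangement of dimension $D+1$.

If the surrogate has scale $\Lambda$, first translate and rescale $\mathcal W$ into the unit ball. The losses become $\Lambda$-Lipschitz, so nonempty $P_+$ and $P_-$ are at distance at least $1/(2\Lambda)$. Bisecting a shortest segment between them gives $\|a\|=1$ and $|\beta|\le1$. The arrangement then has margin $\min\{1/(8\Lambda),1/2\}$.

Apply Theorem 8 with parameters $\epsilon/2$, $4\gamma$ and $d-1$. It shows that $D+1$ and $\max\{8\Lambda,2\}$ are both at least $q^{(4\gamma)^{\epsilon/2-1}}$. For small $\gamma$ this exceeds $8q^{\gamma^{\epsilon-1}}$, which proves the theorem. ∎

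## C Proof of Theorem 8

We first deduce the theorem from Lemmas 9 and 10, and then prove the lemmas.

Let $\alpha=1-\epsilon/4$, and choose $B\ge3$ with $B^{\epsilon/4}\ge20A$. Put $C=4(B+1)$ and $r=\lfloor(\ln q)/18\rfloor$. Let $K$ be the largest integer with
$$16\Gamma n=320K\sqrt{BK}\,B^K\le1/\gamma.$$
In what follows, $\gamma$ is small in terms of $\epsilon$, and $c,c'>0$ depend only on $\epsilon$. In particular $K,r\ge1$.

Since $3\rho\le1/\gamma$ and $2^K\le1/\gamma$,
$$q_0\le\gamma^{-B-1}q^{1/2}\le q^{3/4}\le\lfloor q/2\rfloor.$$
The maximality of $K$ gives $\rho\ge c\,\gamma^{-1}\ln^{-3/2}(1/\gamma)$. Therefore
$$E\ge c'\rho^{1-\epsilon/2}\ln q\ge\gamma^{\epsilon-1}\ln q+\ln3.$$
On the other hand, $r+E\le2r\rho\le\gamma^{-1}\ln q$. Since $N\ge\gamma^{-3}\ln q$,
$$\delta\le3q\cdot q^{-2/\gamma}\le q^{-1/\gamma}\le e^{-r-E}.$$

An arrangement of dimension above $2^N$ already satisfies the claimed dimension bound. In the remaining cases, let $\mu$ be the margin or the inverse dimension. The two lemmas give
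$$\mu\le F(0)+2\delta\le3e^{-E}\le q^{-\gamma^{\epsilon-1}}.\qquad∎$$

### C.1 Proof of Lemma 9

**Preparing the arrangement.** The constraints on $u_X$ depend only on the two sets $\{w\in Q_d:\pm\operatorname{gap}(X,w)\ge\gamma\}$. Use a single vector for each such pair of sets. Then $X\mapsto u_X$ is measurable and takes finitely many values, so we may work in a finite-dimensional space.

In the case of dimension $D=1/\mu\le2^N$ we use the following theorem of Forster (2002). If a finite family of at least $D$ vectors $v$ in $\mathbb R^D$ has every $D$ of them linearly independent, then for some invertible matrix $T$ the unit vectors $Tv/\|Tv\|$ have second moment matrix $I/D$.

Our constraints are finitely many strict inequalities. We can therefore perturb the vectors so that the $v_w$ meet this hypothesis and every $u_X$ is nonzero. Replace $v_w$ by $Tv_w$ and $u_X$ by $T^{-\top}u_X$, and normalize both to unit length. Signs are preserved, and for every $X$,
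$$\mathbb E_w|\langle u_X,v_w\rangle|\ge\mathbb E_w\langle u_X,v_w\rangle^2=\mu.\tag{4}$$
In both cases all vectors now have norm at most $1$.

**A random batch.** List the affine functions of $\Psi$ as $\langle a_i,t\rangle-\beta_i$ for $i=1,\dots,q$. Place those of the first maximum at the even positions and those of the second at the odd positions, with repetitions as needed. Let $G$ be an $N\times m$ standard Gaussian matrix with rows $g_1,\dots,g_N$. Let $X(G)$ have the points
$$x_i=\frac1{4\Gamma}\Big(\frac{Ga_i}{\sqrt N},\,-\frac{\beta_i}n\Big).$$
These lie in $\mathbb B^d$ if $\|Ga_i\|\le3\Gamma\sqrt N$ for all $i$. By Gaussian concentration this fails with probability at most $qe^{-2N}$. When it fails, let $X(G)$ be the all-zero batch. Otherwise,
$$\operatorname{gap}(X(G),w_\sigma)=\frac{\Psi(n\bar z)}{8\Gamma n},\qquad\bar z=\frac1N\sum_{l=1}^N\sigma_lg_l.\tag{5}$$
With $\sigma$ uniform and independent of $G$, define
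$$F(t)=\mathbb E\Big[\langle u_{X(G)},v_{w_\sigma}\rangle\prod_{l=1}^N\big(1+\sigma_l\sin(g_l^\top t/n)\big)\Big].$$
This function is real on $\mathbb R^m$, and it is entire by dominated convergence.

**Property 1.** Write $t/n=\xi+i\xi'$ with $\xi,\xi'$ real and $\|\xi'\|\le1/2$. The variables $\sin(g_l^\top t/n)$ are independent, have mean zero, and satisfy
$$\mathbb E|\sin(g_l^\top t/n)|^2=\tfrac12\big(e^{2\|\xi'\|^2}-e^{-2\|\xi\|^2}\big)\le1.$$
Their products $\chi_I(G)$ over subsets $I\subseteq[N]$ are thus orthogonal in $L^2$ and have norm at most $1$. Let $\hat v(I)=\mathbb E[v_{w_\sigma}\prod_{l\in I}\sigma_l]$. Expanding the product gives
$$F(t)=\sum_I\mathbb E[u_{X(G)}\chi_I(G)]^\top\hat v(I).$$
Bessel's inequality, applied to each coordinate, gives $\sum_I\|\mathbb E[u_{X(G)}\chi_I]\|^2\le1$ and $\sum_I\|\hat v(I)\|^2\le1$. Cauchy–Schwarz yields $|F(t)|\le1$.

**Property 2.** For real $t$, the product in the definition of $F$ is a probability density. Under the resulting law, the pairs $(\sigma_l,g_l)$ are i.i.d. and $G$ is still standard Gaussian. Gaussian integration by parts gives
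$$\mathbb E_t[\sigma_lg_l]=\mathbb E[g_l\sin(g_l^\top t/n)]=\theta t/n,\qquad\theta=e^{-\|t\|^2/(2n^2)}.$$
If $t$ has firm sign $s$, then $\theta\in[1/2,1]$.

For a unit vector $a$, let $Y=\sigma_l\langle a,g_l\rangle$ and let $Y'$ be an independent copy. Since $|Y|$ is the absolute value of a standard Gaussian, for real $\tau$ we have
$$\mathbb E_te^{\tau(Y-\mathbb E_tY)}\le\mathbb E_t\cosh(\tau(Y-Y'))\le\mathbb E_t\cosh(2\tau Y)=e^{2\tau^2}.$$
The Chernoff bound and $16\Gamma n\le1/\gamma$ now give, for each $i$,
$$\Pr\nolimits_t\big[|\langle a_i,n\bar z-\theta t\rangle|>1/4\big]\le2e^{-N/(128\Gamma^2n^2)}\le2e^{-2N\gamma^2}.$$
So, outside an event of probability at most $\delta$, identity (5) holds and $s\Psi(n\bar z)\ge1/2$. Then $s\cdot\operatorname{gap}\ge1/(16\Gamma n)\ge\gamma$, and hence $s\langle u_{X(G)},v_{w_\sigma}\rangle>0$. It follows that $sF(t)\ge-\delta$.

**Property 3.** At $t=0$, the variables $G$ and $\sigma$ are independent, and the gap is at least $\gamma$ with probability at least $1-\delta$. In the margin case, $F(0)\ge(1-\delta)\mu-\delta\ge\mu-2\delta$. In the dimension case, $F(0)\ge\mathbb E|\langle u_{X(G)},v_{w_\sigma}\rangle|-2\delta\ge\mu-2\delta$ by (4). ∎

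### C.2 Two Supplementary Lemmas

Call $t\in\mathbb R^m$ *admissible at time $j$* if $t_v=0$ for all nodes after $v_j$, and each node $v$ among $v_1,\dots,v_j$ satisfies $\|t_v\|\ge\eta_v(t)$, where
$$\eta_v(t)=\begin{cases}1&\text{if $v$ is a leaf},\\8\|t_u\|&\text{if $v$ has height 1 and child }u,\\\sum_{u\text{ child of }v}|t_u|&\text{if $v$ has height at least }2.\end{cases}$$
The first lemma says that the next leaf controls the sign of $\Psi$.

**Lemma 11.** *Let $t$ be admissible at time $j$, let $v_{j+1}$ be a leaf, and let $s=(-1)^{c_j}$. Obtain $t'$ from $t$ by setting $t_{v_{j+1}}=z$. Then, for all $\theta\in[1/2,1]$, we have $s\Psi(\theta t')\ge1$ if $h(z)\le1$, and $s\Psi(\theta t')\le-1$ if $h(z)\ge6$.*

*Proof.* Write $H_i=H_i(\theta t')$. If $i\le j$ and $v_i$ is a leaf, then its parent is $v_{i+1}$ and $i+1\le j$. Admissibility and (1) give
$$H_{i+1}\ge H_i,\qquad H_{i+1}-H_{i-1}=\theta|t_{v_{i+1}}|-2\ge2,$$
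and here $c_{i+1}=c_i=c_{i-1}+1$. If $i\le j$ and $v_i$ has height at least $2$, then $H_i\ge H_{i-1}$ and $c_i=c_{i-1}$. Chaining these inequalities,
$$H_i\le H_j-2(c_j-c_i)\quad\text{for }i\le j.\tag{6}$$
For $i\ge j+1$, every node of $S_i$ with a nonzero variable belongs to $S_{j+1}$. Since all the $h_v$ are nonnegative,
$$H_i\le H_{j+1}-2(c_i-c_{j+1})\quad\text{for }i\ge j+1.\tag{7}$$
Finally, $H_{j+1}-H_j=\theta h(z)-2$ and $c_{j+1}=c_j+1$.

If $h(z)\le1$, then $H_{j+1}\le H_j-1$. By (6) and (7), $H_j$ exceeds every term of the opposite parity by at least $1$. If $h(z)\ge6$, then $H_{j+1}\ge H_j+1$, and in the same way $H_{j+1}$ exceeds every term of the parity opposite to its own by at least $1$. ∎

The second lemma bounds an analytic function inside a gap of the real axis by its growth outside the gap.

**Lemma 12.** *Let $g$ be entire, $\lambda>0$ and $0<\eta<R$. Suppose $|g(\tau)|\le e^{\lambda|\tau|^\alpha}$ on the circle $|\tau|=R$ and for all real $\tau$ with $\eta\le|\tau|\le R$. Then*
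$$\ln|g(\tau)|\le\lambda\eta^\alpha+\lambda A\,|\eta^2-\tau^2|^{\alpha/2}\quad\text{for all complex }|\tau|\le R.$$

*Proof.* Let $\Omega$ be the open disc of radius $R$ with the two real segments $\eta\le|\tau|<R$ removed. On $\Omega$, the number $\eta^2-\tau^2$ avoids $(-\infty,0]$. So, with the principal branch, $U(\tau)=A\operatorname{Re}(\eta^2-\tau^2)^{\alpha/2}$ is harmonic on $\Omega$. The argument of the power is less than $\pi\alpha/2$ in absolute value, and hence
$$|\eta^2-\tau^2|^{\alpha/2}\le U(\tau)\le A|\eta^2-\tau^2|^{\alpha/2}.$$
By subadditivity of $x\mapsto x^{\alpha/2}$, we have $|\tau|^\alpha\le\eta^\alpha+U(\tau)$. The subharmonic function $\ln|g|-\lambda\eta^\alpha-\lambda U$ therefore has upper limit at most $0$ at every boundary point of $\Omega$. The maximum principle gives the bound on $\Omega$, and continuity extends it to the closed disc. ∎

### C.3 Proof of Lemma 10

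Let $\omega\in(0,1)$ be the harmonic measure at $0$ of the slit $[6,8]$ in the domain $\{|\tau|<24\}\setminus[6,8]$. The classical two-constants theorem gives, for every entire $f$,
$$|f(0)|\le\Big(\max_{[6,8]}|f|\Big)^{\omega}\Big(\max_{|\tau|\le24}|f|\Big)^{1-\omega}.\tag{8}$$
Set $R=n/2\ge30$ and
$$\lambda_0=\frac{\omega r}{100A},\qquad\lambda_i=\frac{\lambda_0}{(20A)^i},$$
so that $E=\lambda_{K+1}\rho^\alpha$. Suppose, for a contradiction, that $F(0)>e^{-E}$.

For each $j=0,\dots,J$ we will construct a point $t$ that is admissible at time $j$ and satisfies
$$|F(t)|\ge F(0)\,e^{\Phi_j(t)},\qquad\Phi_j(t)=\sum_{v\in S_j}\lambda_{\operatorname{height}(v)}\|t_v\|^\alpha.\tag{9}$$
Since $|F(t)|\le1$, any such point has $\Phi_j(t)<\lambda_{K+1}\rho^\alpha$. By subadditivity of $x\mapsto x^\alpha$, this implies
$$\sum_{v\in S_j}\|t_v\|<\rho.\tag{10}$$
At time $J$ the stack is the root alone, and admissibility forces its variable to have absolute value at least $8\rho$. This contradicts (10). It therefore remains to carry out the construction.

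For $j=0$ take $t=0$. Now let $t$ be the point for time $j<J$. We record two facts. First, admissibility and (10) show that the norms of the variables at any one height sum to less than $\rho$. Thus
$$\|t\|+8\le(K+2)\rho+8\le n.\tag{11}$$
Second, for every $M\ge F(0)$ and $i\le K+1$,
$$Me^{\lambda_iR^\alpha}\ge1.\tag{12}$$
Together with property 1, inequality (12) supplies the hypothesis on the circle in both applications of Lemma 12 below.

**Case 1** ($v=v_{j+1}$ has height $i\ge1$). The children of $v$ are all on the stack, and they contribute
$$P=\lambda_{i-1}\sum_{u\text{ child of }v}\|t_u\|^\alpha>0$$
to $\Phi_j(t)$. Put $\eta=\eta_v(t)$. Then $\eta^\alpha\le8P/\lambda_{i-1}$, and $\eta<8\rho<R$ by (10).

Let $M=F(0)e^{\Phi_j(t)-P}\ge F(0)$. Let $g(\tau)$ be the value of $F/M$ at the point obtained from $t$ by setting $t_v=\tau$. By (9), $\ln|g(0)|\ge P$.

If $|g(\tau)|\le e^{\lambda_i|\tau|^\alpha}$ held for all real $\tau$ with $\eta\le|\tau|\le R$, Lemma 12 would give
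$$\ln|g(0)|\le2A\lambda_i\eta^\alpha\le\tfrac{16}{20}P<P.$$
So some real $\tau$ with $|\tau|\ge\eta$ has $|g(\tau)|>e^{\lambda_i|\tau|^\alpha}$. Setting $t_v=\tau$ gives an admissible point that satisfies (9) at time $j+1$.

**Case 2** ($v=v_{j+1}$ is a leaf). Let $s=(-1)^{c_j}$. By Lemma 11 with $z=0$ and by (11), the point $t$ has firm sign $s$. Since $|F(t)|\ge F(0)>\delta$, property 2 shows that $M:=sF(t)=|F(t)|$. Note that $\delta/M\le e^{-r}$.

For $\zeta\in Z$, let $g_\zeta(\tau)$ be the value of $sF/M$ at the point obtained from $t$ by setting $t_v=\tau\zeta$. Then $g_\zeta(0)=1$. It suffices to find $\zeta$ and a real $\tau$ with $|\tau|\ge1$ and $|g_\zeta(\tau)|>e^{\lambda_0|\tau|^\alpha}$, because we can then set $t_v=\tau\zeta$.

Suppose there is no such pair. Lemma 12 with $\eta=1$ gives
$$|g_\zeta(\tau)|\le V:=e^{26A\lambda_0}=e^{0.26\,\omega r}\quad\text{for all }\zeta\in Z,\ |\tau|\le24.$$
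Let $f$ and $f_\nu$ be the averages of $g_\zeta$ under the uniform distribution and under $\nu$. The coefficient of $\tau^l$ in $g_\zeta$ is a polynomial of degree at most $l$ in $\zeta$. Hence $f-f_\nu$ vanishes to order at least $r+1$ at $0$. By the Schwarz lemma,
$$|f(\tau)-f_\nu(\tau)|\le2V\,3^{-r-1}\le Ve^{-r}\quad\text{for }|\tau|\le8.\tag{13}$$

Now let $\tau\in[6,8]$. We use Lemma 11, (11) and property 2 in two ways.

- Every $a\in\mathcal C$ has $h(\tau a)\ge6$, so $g_a(\tau)\le\delta/M\le e^{-r}$. With (13), this gives $f(\tau)\le2Ve^{-r}$.
- By (1), all but an $e^{-r}$ fraction of the $\zeta\in Z$ have $h(\tau\zeta)\le1$, and these satisfy $g_\zeta(\tau)\ge-e^{-r}$. The others satisfy $g_\zeta(\tau)\ge-V$. This gives $f(\tau)\ge-2Ve^{-r}$.

So $|f|\le2Ve^{-r}$ on $[6,8]$. Since $r-\ln2\ge0.3r$, inequality (8) yields
$$1=f(0)\le V\,(2e^{-r})^\omega\le e^{0.26\,\omega r-0.3\,\omega r}<1.$$
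This contradiction shows that the required pair $\zeta,\tau$ exists. The construction is complete, and the lemma follows. ∎
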